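# Tight Limits on Repeater Number and Nodal Density in Pure-Loss Quantum Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeaters are the costliest part of a fibre-based quantum internet, but existing estimates of how many are needed apply to one architecture at a time. We bound this cost over all topologies and all placements in the plane, for ideal repeaters with at most one single-mode pure-loss link per pair of nodes. Two users at distance $L$, assisted by $n$ repeaters, have flooding capacity at most $\log_2\mathcal M(q)$. Here $q$ is the transmissivity over a length $L/(n+1)$ and $\mathcal M$ is MacMahon's generating function for plane partitions. When nodal degrees are unrestricted, the resulting repeater count is attained up to an additive term independent of $L$, which is at most two for rates up to 3.3 bits per use.

We then consider networks that place an access node within distance $r$ of every point and offer rate $R$ to any one pair of access nodes at a time. With unrestricted degrees, the minimum nodal density is of order $\sqrt R$ for fixed $r$ and $R\ge1$, and we find its exact asymptotic value for fixed $R$ as $r\to\infty$. With degrees at most $k$, the density is at least $R/(2k\ell r)$, where $\ell\approx15$ km. This is attained as $r\to\infty$ for even $k\ge4$ and large multiples $R$ of $k$. By comparison, the known requirement for a fixed weakly-regular lattice grows exponentially with $R$.

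## I. Introduction

A quantum internet must distribute entanglement and secret keys across continents, and its main obstacle is loss. The Pirandola-Laurenza-Ottaviani-Banchi (PLOB) bound limits a fibre of transmissivity $\eta$ to $-\log_2(1-\eta)$ bits per use [1]. Repeaters lift this restriction, and the capacity of any given pure-loss network is a minimum cut [2]. That formula evaluates a design. It does not say how many repeaters the best design contains.

The question has been answered within particular families. In a single chain, equal spacing is optimal and the capacity grows logarithmically with the number of repeaters [2]. In random Waxman networks, Zhuang and Zhang found an average capacity linear in the nodal density [3]. Harney and Pirandola introduced weakly-regular networks (WRNs), and used *sparse constructions* to convert a target rate into a minimum nodal density for each of several lattices [4]. Later studies treat imperfect repeaters [5], practical routing [6], fibre backbones for free-space networks [7] and multi-user transport on chains and lattices [8]. Repeater placement has also been optimised numerically over a given set of sites [9].

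To our knowledge, the best possible trade-off between node count and flooding capacity has not been identified. How far can the densities of Ref. [4] be lowered when both the topology and the positions are free? Which networks reach the limit?

We answer these questions for the link model of Refs. [3, 4]. For two users, a sharp cut inequality fixes the number of repeaters up to a term independent of their distance. For a network covering the plane, we find how the minimum density scales with the rate, and we determine its constant in the limit of a large access radius. The asymptotically optimal designs gather their repeaters on straight lines and link each repeater to several of its successors.

Several ideas are borrowed. The cut inequality uses the cycle lemma [10], and resembles the optimality of equal spacing in the polarisation problem [11]. The many-user bound uses the moat argument for Steiner trees [12, 13], together with methods from branched transport, where concave costs force flow onto curves [14, 15]. Our bounded-degree bound counts bit-kilometres in the manner of Gupta and Kumar [16]. Strip layouts are known to be optimal for coverage with 1- or 2-connectivity in suitable fixed-range sensor networks [17].

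Section II sets out the model, Section III presents the limits and the networks that reach them, and Section IV compares these with existing designs. Formal statements and proofs are in the Supplementary Material.

## II. Quantum Network Design

### A. Fibre Networks and Flooding Capacities

A network $\mathcal N=(P,E)$ consists of a locally finite set of nodes $P$ in the plane and a set of links $E$, with at most one link per pair of nodes. A link of length $x$ has capacity

$$
\mathcal C(x)=-\log_2(1-e^{-\alpha x}),\qquad \alpha=\gamma\ln10. \tag{1}
$$

Numerical values use $\gamma=0.02$ per km.

A cut is a bipartition of $P$, and its capacity is the total capacity of the links between the two parts. The *flooding capacity* $\mathcal C^m(a,b)$ is the infimum over cuts that separate $a$ from $b$. In a finite network with ideal nodes, it is the optimal rate of secret bits, ebits or qubits per network use [2]. It also equals the maximum flow from $a$ to $b$.

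Longer fibres and added noise can be simulated by the nodes. Our lower bounds on resources therefore hold for such networks too, while the constructions assume Eq. (1).

### B. Repeater Counts and Nodal Densities

Let $n_{\min}(R,U)$ be the least number of repeaters that gives flooding capacity at least $R$ to every pair in a finite set of users $U$. For two users at distance $L$ we write $n_{\min}(R,L)$.

A density problem needs a coverage condition, since otherwise the network could leave almost all of the plane empty. We say that $\mathcal N$ *serves the plane at rate $R$ and radius $r$* if it contains a set of *access nodes* such that:

1. every point of the plane is within distance $r$ of an access node;
2. any two access nodes have flooding capacity at least $R$.

The nodal density is

$$
\rho_{\mathcal N}=\limsup_{t\to\infty}\frac{\#\{x\in P:|x|\le t\}}{\pi t^2}. \tag{2}
$$

Its infimum over all such networks is $\rho_{\min}(R,r)$. Its infimum over those with maximum degree at most $k$ is $\rho^{(k)}_{\min}(R,r)$.

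## III. Optimal Quantum Networks

### A. Two End-Users

Place nodes on an infinite line with spacing $d$, and link every pair. Each gap is crossed by exactly $j$ links of length $jd$. With $q=e^{-\alpha d}$, the capacity across a gap is

$$
F(d)=\sum_{j\ge1}j\,\mathcal C(jd)=\log_2\mathcal M(q),\qquad 
\mathcal M(q)=\prod_{j\ge1}(1-q^j)^{-j}. \tag{3}
$$

The product is MacMahon's function [18]. Its first factor gives the repeater-chain capacity of Ref. [2].

One might hope to do better by clustering, since two clusters of $m$ nodes share $m^2$ links. Theorem 1 shows that this cannot raise all the cuts at once. Every network with $n$ repeaters and users at distance $L$ obeys

$$
\mathcal C^m(a,b)\le F\Big(\frac{L}{n+1}\Big)\le\frac{\ell_0^2\,(n+1)^2}{L^2},
\qquad \ell_0=\frac1\alpha\sqrt{\frac{\zeta(3)}{\ln2}}\approx28.6\text{ km}. \tag{4}
$$

Define the *linear density* $\kappa(R)$ by $F(1/\kappa(R))=R$. At high rates, $\kappa(R)\sim\sqrt R/\ell_0$. A finite piece of the fully linked line carries rate $R$ once some helper nodes are added near its ends. We call this construction a *trunk*. With $q=e^{-\alpha/\kappa(R)}$, it gives

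$$
0\le n_{\min}(R,L)-\big(\lceil L\kappa(R)\rceil-1\big)\le2\Big\lceil\frac q{1-q}\Big\rceil . \tag{5}
$$

The right-hand side equals two when $R\le\log_2\mathcal M(1/2)\approx3.33$.

Very long links contribute little. At $R=1$, links to the five nearest nodes on either side provide about 99% of the capacity in Eq. (3).

### B. Many End-Users

Let $\mathrm{St}(U)$ be the length of the shortest (Steiner) tree connecting $U$, and $\mathrm{Tour}(U)$ the length of the shortest closed tour. We can lay trunks of rate $R$ along the tree. Alternatively, trunks of rate $R/2$ along the tour suffice, because a tour offers two routes.

Theorem 2 shows that, for fixed $R$ and $U$ and as $t\to\infty$,

$$
\kappa(R/2)\,\mathrm{St}(U)-o(1)\le\frac{n_{\min}(R,tU)}t
\le\min\{\kappa(R)\,\mathrm{St}(U),\ \kappa(R/2)\,\mathrm{Tour}(U)\}+o(1). \tag{6}
$$

The two sides differ by a factor of at most $\kappa(R)/\kappa(R/2)\le\sqrt2$. Neither coefficient of $\mathrm{St}(U)$ can be improved: two users require $\kappa(R)$, while many users spread evenly around a circle approach $\kappa(R/2)$.

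### C. Nodal Density

Theorem 3 solves the density problem in two regimes:

$$
\lim_{r\to\infty}2r\,\rho_{\min}(R,r)=\kappa(R/2)\qquad\text{for each }R>0, \tag{7}
$$

$$
c_r\sqrt R\le\rho_{\min}(R,r)\le c_r'\sqrt R\qquad\text{for all }r>0,\ R\ge1. \tag{8}
$$

The positive constants $c_r,c_r'$ depend only on $r$ and $\alpha$.

Eq. (7) is attained by parallel trunks of rate $R/2$, spaced almost $2r$ apart and joined by occasional cross-trunks. For $R=1$, their repeaters are 34.6 km apart. The main work is the converse, which must exclude every mesh of weaker strands and every use of large clusters with long links.

The upper bound in Eq. (8) holds even if every node must be an access node. It uses the unbounded capacity of very short links, as any bounded-degree lattice must at high rates.

### D. Bounded Degree

The product $x\,\mathcal C(x)$ is largest at the 3 dB length $\ell=\ln2/\alpha\approx15.05$ km, where a link carries one bit. Theorem 4 gives, for all $R$, $r$ and $k$,

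$$
\rho^{(k)}_{\min}(R,r)\ge\frac{R}{2k\ell r}. \tag{9}
$$

Suppose that $k\ge4$ is even and $R=mk$ for an integer $m\ge k/2$. Then the ratio of the two sides tends to one as $r\to\infty$. For fixed $r$, it stays bounded as $m\to\infty$.

## IV. Comparison with Existing Architectures

The threshold condition of Ref. [4] asks each link of a WRN for capacity $R/\delta$, where $\delta$ depends on the lattice. The associated density is $\xi/d_{\max}^2$, where $\mathcal C(d_{\max})=R/\delta$ and $\xi$ is a geometric constant. At high rates this grows as $4^{R/\delta}$. Waxman networks need a density linear in $R$, with growing degrees [3].

Both families spread their nodes evenly, so their access radius shrinks as the rate rises. If the radius is fixed instead, a linear law is already possible with degree four, and no bounded degree does better. With unrestricted degrees the optimal law is a square root.

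The table gives repeater counts for two users 2500 km apart, roughly the Paris–Moscow example of Ref. [4].

| Rate $R$ | Spacing $1/\kappa(R)$ | Necessary in any network | Sufficient with a trunk | $R$ disjoint 3 dB chains |
|---|---|---|---|---|
| 1 | 25.9 km | 96 | 98 | 166 |
| 10 | 8.89 km | 281 | 285 | 1660 |
| 100 | 2.85 km | 876 | 892 | 16600 |

At low rates the saving disappears. Ref. [4] finds that a chain with 215 km links matches the daily key rate of a single satellite. Over 2500 km such a chain has 11 repeaters, and Eq. (4) shows that no network reaches this rate with 10.

## V. Conclusion

For pure-loss networks of unrestricted degree, a single function $\kappa$ governs both the repeater count between two users and the minimum nodal density at large access radius. Under a degree bound, the density requirement is linear in the rate and is set by the 3 dB length.

The exact density at finite $r$ remains open, as do the gap in Eq. (6) and the bounded-degree constant for other $k$ and $R$. It would also be useful to find matching constructions under thermal noise, which makes long links useless.

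## References

1. S. Pirandola, R. Laurenza, C. Ottaviani and L. Banchi, Nat. Commun. **8**, 15043 (2017).
2. S. Pirandola, Commun. Phys. **2**, 51 (2019).
3. Q. Zhuang and B. Zhang, *Quantum communication capacity transition of complex quantum networks*, arXiv:2011.07397.
4. C. Harney and S. Pirandola, *Analytical methods for high-rate global quantum networks*, arXiv:2104.10701.
5. C. Harney and S. Pirandola, arXiv:2207.05481.
6. C. Harney and S. Pirandola, arXiv:2509.10908.
7. A. I. Fletcher, I. Pedone and S. Pirandola, arXiv:2608.12636.
8. J. Kim and P. Popovski, arXiv:2609.39690.
9. J. Rabbie, K. Chakraborty, G. Avis and S. Wehner, arXiv:2005.14715.
10. A. Dvoretzky and T. Motzkin, Duke Math. J. **14**, 305 (1947).
11. D. P. Hardin, A. P. Kendall and E. B. Saff, Discrete Comput. Geom. **50**, 236 (2013).
12. M. X. Goemans and D. J. Bertsimas, Math. Program. **60**, 145 (1993).
13. A. Agrawal, P. Klein and R. Ravi, SIAM J. Comput. **24**, 440 (1995).
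14. M. Bernot, V. Caselles and J.-M. Morel, *Optimal Transportation Networks* (Springer, 2009).
15. B. White, Ann. Math. **150**, 165 (1999).
16. P. Gupta and P. R. Kumar, IEEE Trans. Inf. Theory **46**, 388 (2000).
17. X. Bai, S. Kumar, D. Xuan, Z. Yun and T. H. Lai, Proc. ACM MobiHoc (2006), p. 131.
18. P. A. MacMahon, *Combinatory Analysis*, Vol. 2 (Cambridge, 1916).
19. L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford, 2000), Chapter 2.

---

# Supplementary Material

Section I treats two users. Section II extends the cut inequality to many users through a continuum limit, and Section III derives the density laws. Lengths are in kilometres. The letter $K$ denotes a constant that may change between occurrences and depends only on quantities held fixed.

## I. Optimal Performance for Two End-Users

### A. The Linear Density

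The function $\mathcal C$ is convex and decreasing. Expanding the logarithm in Eq. (1) gives

$$
\mathcal C(x+y)\le e^{-\alpha y}\,\mathcal C(x),\qquad 
F(d)=\frac1{\ln2}\sum_{m\ge1}\frac1{4m\sinh^2(m\alpha d/2)}. \tag{S1}
$$

Hence $F$ is a decreasing bijection of $(0,\infty)$, and $d^2F(d)$ decreases from the value $\ell_0^2$ at $d=0$.

It follows that $\kappa$ is continuous and increasing, with $\kappa(0)=0$, and that $\kappa(R)/\sqrt R$ decreases to $1/\ell_0$. In particular, $R/\kappa(R)$ is increasing and tends to zero as $R\to0$. Consequently,

$$
\kappa(w)\ge\kappa(R/2)\min\{1,2w/R\}\qquad(w\ge0). \tag{S2}
$$

### B. Network Cuts

**Lemma 1.** *Let $0=x_0\le x_1\le\dots\le x_N=L$, with $L>0$, and put $d=L/N$. There is an index $i\in\{0,\dots,N-1\}$ such that $x_{i+1}-x_i\ge d$ and*

$$
\sum_{0\le u\le i<v\le N}\mathcal C(x_v-x_u)\le F(d).
$$

**Proof.** Extend the sequence by $x_{j+N}=x_j+L$. Write $x_j=jd+c+y_j$, choosing $c$ so that the $N$-periodic sequence $y_j$ has mean zero. Its partial sums $S_j$, defined by $S_0=0$ and $S_j-S_{j-1}=y_j$, are also periodic. Choose $i\in\{0,\dots,N-1\}$ minimising $S_i$. For all $p\ge1$,

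$$
y_{i+1}+\dots+y_{i+p}\ge0,\qquad y_i+\dots+y_{i-p+1}\le0. \tag{S3}
$$

The case $p=1$ gives $x_{i+1}-x_i\ge d$.

For $u\le i<v$, put $w_{uv}=-\mathcal C'(x_v-x_u)\ge0$. By convexity,

$$
\mathcal C((v-u)d)\ge\mathcal C(x_v-x_u)+w_{uv}(y_v-y_u). \tag{S4}
$$

The weight $w_{uv}$ does not increase when either index moves away from the gap. Summation by parts and Eq. (S3) therefore give $\sum_{v=i+1}^Nw_{uv}y_v\ge0$ for each $u$, and $\sum_{u=0}^iw_{uv}y_u\le0$ for each $v$.

Sum Eq. (S4) over $0\le u\le i<v\le N$. The last terms have a nonnegative total. At most $j$ pairs have $v-u=j$, so the left-hand sides add up to at most $F(d)$. ∎

### C. Trunks

**Lemma 2.** *Let $d=1/\kappa(R)$, $q=e^{-\alpha d}$, $h=\lceil1/(1-q)\rceil$ and $N=\lceil L/d\rceil$. Two users at distance $L$ can be given flooding capacity at least $R$ using $N-1+2(h-1)$ repeaters on the segment between them.*

**Proof.** Divide the segment from $a$ to $b$ into $N$ equal intervals. Let $G_1,\dots,G_{N-1}$ each consist of one node at a division point. Let $G_0$ consist of $a$ and $h-1$ helpers in the first interval, close enough to $a$ that their links to it have capacity at least $R/h$. Define $G_N$ likewise at $b$, and link all pairs of nodes. Every link from $G_u$ to $G_v$ has length at most $(v-u)d$.

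For all integers $u<v$ with $u<N$ and $v>0$, send flow $\mathcal C((v-u)d)$ from $G_{\max(u,0)}$ to $G_{\min(v,N)}$. Spread it evenly over the links between these groups.

This respects the capacities between interior nodes. By Eq. (S1), the flow from $G_0$ to an interior node $G_v$ is at most $\mathcal C(vd)/(1-q)$, and it is shared by $h$ links. The other end is symmetric. The flow from $G_0$ to $G_N$ is at most $\mathcal C(Nd)/(1-q)^2$, and it is shared by $h^2$ links. All capacities are therefore respected.

Each interior node receives and sends $\sum_j\mathcal C(jd)$. The total leaving $G_0$ is $F(d)=R$, so each of its nodes sends $R/h$. The user $a$ supplies this amount to each helper over their direct link, and $b$ collects it in the same way. ∎

One may instead take $h=\lceil(1-q)^{-2}\rceil$. Then $R/h\le\mathcal C(d)$ by Eq. (S1), so the helpers can sit anywhere in the end intervals. Their number is still independent of $L$.

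When trunks are combined below, coinciding nodes can be moved apart after an arbitrarily small increase of the trunk rate. Since $\kappa$ is continuous, this affects none of our limits.

**Theorem 1.** *Every network with two users at distance $L$ and $n$ repeaters satisfies Eq. (4). With unrestricted degrees, Eq. (5) holds for all $R,L>0$.*

**Proof.** Map each node to its nearest point on the segment $ab$. This does not increase distances, and so does not decrease link capacities. Lemma 1 with $N=n+1$ gives a cut between $a$ and $b$ of capacity at most $F(L/(n+1))$. Together with $d^2F(d)\le\ell_0^2$, this proves Eq. (4).

Rate $R$ therefore requires $n+1\ge L\kappa(R)$. Lemma 2 gives the other half of Eq. (5). ∎

## II. Optimal Performance for Many End-Users

We write $\mathcal H$ for one-dimensional Hausdorff measure, and identify a curve with its image when measuring it. The Steiner length $\mathrm{St}(U)$ is the least $\mathcal H$-measure of a compact connected set containing $U$. It is attained by a finite tree of segments.

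### A. From Flows to Trees

**Lemma 3.** *Let $U=\{a_0,\dots,a_J\}$. For $1\le j\le J$, let $\pi_j$ be a measure of mass $R$ on Lipschitz curves from $a_j$ to $a_0$. Let $H$ be a Borel set and $\mu$ a measure such that*

$$
\int\mathcal H\big((\omega\cap B)\setminus H\big)\,d\pi_j(\omega)\le\mu(B)
$$

*for every $j$ and every Borel set $B$. Then $\mathrm{St}(U)\le\mathcal H(H)+2\mu(\mathbb R^2)/R$.*

**Proof.** We use the moat argument [12, 13], with travel along $H$ free of charge. Let $D(x,y)$ be the infimum of $\mathcal H(\omega\setminus H)$ over Lipschitz curves from $x$ to $y$. This is a pseudometric bounded by Euclidean distance. Let $T$ be the weight of a minimum spanning tree of $U$ under $D$. Taking the union of nearly optimal curves for its edges shows that $\mathrm{St}(U)\le\mathcal H(H)+T$.

At level $u>0$, join two users if their $D$-distance is at most $2u$. For $S\subseteq U\setminus\{a_0\}$, let $I_S$ be the interior of the interval of levels at which $S$ is a connected component. By Kruskal's algorithm, the lengths of these intervals satisfy $\sum_S|I_S|=T/2$.

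Define the moat $B_S=\{x:D(x,S)\in I_S\}$. If $x\in B_S$ and $u=D(x,S)$, then every user outside $S$ is at $D$-distance greater than $u$ from $x$. Thus $u=D(x,U)$, and $S$ is the component at level $u$ containing the users nearest to $x$. The point $x$ determines $S$, so the moats are disjoint.

Take $a_j\in S$. Along any curve from $a_j$ to $a_0$, the function $D(\cdot,S)$ runs continuously from zero to at least $\sup I_S$. For each $[u,u']\subset I_S$, some subcurve inside $B_S$ takes it from $u$ to $u'$. That subcurve has measure at least $u'-u$ outside $H$. Integrating over $\pi_j$ gives $R|I_S|\le\mu(B_S)$. Summing over $S$ gives $T\le2\mu(\mathbb R^2)/R$. ∎

### B. The Continuum Limit

Fix $R>0$ and distinct points $U=\{a_0,\dots,a_J\}$. Call a sequence of finite networks, indexed by scales $t\to\infty$, *admissible with cost $c$* if:

- each network has at most $(c+o(1))t$ nodes;
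- it contains nodes $a_{j,t}$ with $a_{j,t}/t\to a_j$;
- $\mathcal C^m(a_{j,t},a_{0,t})\ge R-o(1)$ for each $j\ge1$.

Let $B$ be an open disc, $\varphi$ a 1-Lipschitz function and $I$ a compact interval. Write $X(B,\varphi,I)$ for the set of curves having a subcurve in $B$ on which $\varphi$ takes values strictly on both sides of $I$. This set is open under uniform convergence.

**Lemma 4.** *Given an admissible sequence with cost $c$, there are a measure $\nu$ on the plane of mass at most $c$, and measures $\pi_j$ of mass $R$ on Lipschitz curves from $a_j$ to $a_0$, such that for all $j,B,\varphi,I$,*

$$
\nu(\overline B)\ge|I|\;\kappa\big(\pi_j(X(B,\varphi,I))\big). \tag{S5}
$$

**Proof.** Delete all links longer than $\sqrt t$. Their total capacity is $O(t^2)\,\mathcal C(\sqrt t)=o(1)$. For each $j$, take a flow from $a_{j,t}$ to $a_{0,t}$ whose value is at most $R$ and tends to $R$. Decompose it into weighted paths.

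*Step 1: shortening the paths.* Partition the plane into congruent square cells of diameter less than $1/\kappa(R)$. Modify each path by the following rule: from the current node, jump straight to the last node of the path in the same cell, follow the next link, and repeat. Each cell then holds at most one jump and the endpoints of at most two retained links. The jumps of one path have total length $O(t)$.

Charge each retained link to whichever of its end cells contains more nodes, breaking ties arbitrarily. Consider a cell with $m$ nodes. The flow on retained links that are charged to it and longer than $u$ is at most $2R$. For $u\ge1$, it is also at most $Km^2e^{-\alpha u/2}$. Indeed, each other cell contributes at most $m^2$ such links, and $\mathcal C(x)\le Ke^{-\alpha u/2}e^{-\alpha x/2}$ for $x\ge u$, where the last factor is summable over cells.

Integrating the smaller bound over $u$ shows that the flow-weighted length charged to the cell is $O(1+\log m)=O(m)$. Summing over occupied cells, the modified paths have mean length $O(t)$.

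*Step 2: passing to the limit.* Shrink the plane by the factor $t$, and parametrise the paths at constant speed on $[0,1]$. The resulting measures $\pi_{j,t}$ have bounded mean Lipschitz constant. They are tight by Markov's inequality and the Arzelà–Ascoli theorem.

Along a subsequence they converge weakly to measures $\pi_j$. These are carried by Lipschitz curves, because the Lipschitz constant is lower semicontinuous. We may also assume that $t^{-1}\sum_{x\in P}\delta_{x/t}$ converges vaguely to a measure $\nu$, whose mass is at most $c$.

*Step 3: applying the cut inequality.* For large $t$, every rescaled link or jump has length at most $\varepsilon=t^{-1/2}$. Let $m$ nodes lie within distance $\varepsilon$ of $B$. Then $\limsup m/t\le\nu(\overline B)$.

Shorten $I$ by $\varepsilon$ at each end, and clamp the values of $\varphi$ at these nodes to the shorter interval. Multiply by $t$, and apply Lemma 1 to these $m$ values together with the two endpoints. This gives a gap of width at least

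$$
d=\frac{(|I|-2\varepsilon)\,t}{m+1}.
$$

The links among the $m$ nodes that straddle the gap have total capacity at most $F(d)$.

Every path in $X=X(B,\varphi,I)$ contains a run of consecutive vertices among these nodes whose clamped values include both endpoints. One of its steps must straddle the gap. If $d\ge1/\kappa(R)$, that step is too long to be a jump, so $\pi_{j,t}(X)\le F(d)$. If $d<1/\kappa(R)$, the same inequality holds because $F(d)>R$.

Thus $\kappa(\pi_{j,t}(X))\le1/d$. Since $X$ is open, $\pi_j(X)\le\liminf\pi_{j,t}(X)$, and Eq. (S5) follows. ∎

### C. Concentration of Flow

We use two standard facts [19].

- **Tangents.** A rectifiable set $\Sigma$ of finite length has an approximate unit tangent $\tau(x)$ at $\mathcal H$-almost every point. For any Lipschitz curve $\omega$ and $\mathcal H$-almost every $x\in\omega\cap\Sigma$, the curve passes through $x$ at an interior parameter with nonzero derivative parallel to $\tau(x)$.
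- **Densities.** If a finite measure $\nu$ satisfies $\limsup_{s\to0}\nu(\overline B(x,s))/2s\ge\beta$ throughout a Borel set $Z$, then $\nu(Z)\ge\beta\,\mathcal H(Z)$.

Let $\theta_j(x)=\pi_j\{\omega:x\in\omega\}$ be the flow through the point $x$, and let $w=\max_j\theta_j$. These functions are upper semicontinuous.

**Lemma 5.** *The measures of Lemma 4 satisfy, for every Borel set $B$,*

$$
\int\mathcal H(\omega\cap B)\,d\pi_j(\omega)=\int_B\theta_j\,d\mathcal H,
\qquad\int\kappa(w)\,d\mathcal H\le c. \tag{S6}
$$

**Proof.** Fix $j$. Let $p(x,s)$ be the $\pi_j$-mass of the curves meeting the open disc $B(x,s)$. It decreases to $\theta_j(x)$ as $s\to0$.

If $4s<|a_j-a_0|$, each such curve has an endpoint farther than $2s$ from $x$. Apply Eq. (S5) with the disc $B(x,3s)$, the function $\varphi(y)=|y-x|$ and the interval $[s,2s]$. This gives $\nu(\overline B(x,3s))\ge s\,\kappa(p(x,s))$.

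For any set $Z$, choose a maximal $s$-separated subset $\{x_l\}$. The discs $B(x_l,s)$ cover $Z$, and no point lies in more than 49 of the discs $\overline B(x_l,3s)$. Therefore

$$
s\sum_l\kappa(p(x_l,s))\le49c. \tag{S7}
$$

Taking $Z=\{\theta_j\ge\varepsilon\}$ shows that this set has finite length for every $\varepsilon>0$.

*Step 1: there is no diffuse flow.* Take $Z=\{x:p(x,s_0)\le\varepsilon\}$ and $s\le s_0$. Let $n_s(\omega)$ count the discs $B(x_l,s)$ met by $\omega$. Since $p/\kappa(p)$ is increasing, Eq. (S7) gives

$$
\int2s\,n_s(\omega)\,d\pi_j=2s\sum_lp(x_l,s)\le98c\,\frac{\varepsilon}{\kappa(\varepsilon)}.
$$

Along any sequence $s\to0$, we have $\mathcal H(\omega\cap Z)\le\liminf2s\,n_s(\omega)$. By Fatou's lemma, $\int\mathcal H(\omega\cap Z)\,d\pi_j$ obeys the same bound.

As $s_0\to0$, the sets $Z$ increase to a set containing $\{\theta_j=0\}$. Since $\varepsilon/\kappa(\varepsilon)\to0$ as $\varepsilon\to0$, almost every curve meets $\{\theta_j=0\}$ in a set of length zero. The set $\{\theta_j>0\}$ is $\sigma$-finite for $\mathcal H$, so Fubini's theorem gives the first part of Eq. (S6).

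*Step 2: the cost of concentrated flow.* Let $\Sigma=\{\theta_j\ge\varepsilon\}$, and draw an independent sequence of curves from $\pi_j/R$. Each point of $\Sigma$ is covered with probability one. By Fubini's theorem, some such sequence covers almost all of $\Sigma$, so $\Sigma$ is rectifiable.

Suppose that a curve passes through $x$ at an interior parameter with nonzero derivative parallel to $\tau(x)$. Put $\varphi(y)=\tau(x)\cdot(y-x)$. For every $0<\beta<1$ and all small $s$, the curve belongs to $X(B(x,s),\varphi,[-\beta s,\beta s])$.

By the tangent fact and Fubini's theorem, for almost every $x\in\Sigma$ this conclusion holds for $\pi_j$-almost every curve through $x$. Fatou's lemma and Eq. (S5), followed by $\beta\to1$, give

$$
\liminf_{s\to0}\frac{\nu(\overline B(x,s))}{2s}\ge\kappa(\theta_j(x)).
$$

Let $\varepsilon\to0$ and take the maximum over $j$. The left-hand side is then at least $\kappa(w(x))$ for $\mathcal H$-almost every $x$. Applying the density fact to simple functions below $\kappa(w)$ yields $\int\kappa(w)\,d\mathcal H\le\nu(\mathbb R^2)\le c$. ∎

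**Theorem 2.** *Every admissible sequence has cost $c\ge\kappa(R/2)\,\mathrm{St}(U)$. With unrestricted degrees, Eq. (6) holds for each fixed $R>0$ and finite $U$.*

**Proof.** Let $H=\{w\ge R/2\}$ and $\mu(B)=\int_{B\setminus H}w\,d\mathcal H$. By Lemma 5, the hypothesis of Lemma 3 holds. Together with Eqs. (S2) and (S6), this gives

$$
\mathrm{St}(U)\le\int\min\{1,2w/R\}\,d\mathcal H
\le\frac{1}{\kappa(R/2)}\int\kappa(w)\,d\mathcal H\le\frac c{\kappa(R/2)}.
$$

This proves the lower bound in Eq. (6). For the upper bounds, apply Lemma 2 at rate $R$ to the edges of a Steiner tree, or at rate $R/2$ to the edges of a tour. The number of helpers and junctions does not depend on $t$. ∎

## III. Nodal Densities

### A. Two Geometric Facts

First, for a finite set $U$ and $s>0$,

$$
\operatorname{Area}\{x:\operatorname{dist}(x,U)\le s\}\le2s\,\mathrm{St}(U)+\pi s^2. \tag{S8}
$$

To see this, grow the Steiner tree from one vertex, one segment at a time. A segment of length $x$ adds at most $2sx$ to the area of its $s$-neighbourhood.

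Second, let $0<\rho_{\mathcal N}<\infty$, and let $g>0$ be bounded and exponentially decaying. For every $\varepsilon>0$, there is a centre $z$ with

$$
\sum_{y\in P}g(y-z)\le(1+\varepsilon)\,\rho_{\mathcal N}\int g. \tag{S9}
$$

Indeed, the integral of the left-hand side over $|z|\le t$ equals $\int g(u)\,\#(P\cap\overline B(u,t))\,du$. This is at most $(\rho_{\mathcal N}+o(1))\int g(u)\,\pi(t+|u|)^2du$. Divide by $\pi t^2$ and let $t\to\infty$.

### B. Unrestricted Degree

**Theorem 3.** *For fixed $R>0$, $2r\rho_{\min}(R,r)\to\kappa(R/2)$ as $r\to\infty$. For fixed $r>0$, the ratio $\rho_{\min}(R,r)/\sqrt R$ is bounded above and below by positive constants on $R\ge1$.*

**Proof.** *Construction for large $r$.* For $0<b\le r$, put $r'=\sqrt{r^2-b^2/4}$. Place access nodes at $(ib,2jr')$ for $i,j\in\mathbb Z$. Every point is within distance $r$ of one of them.

Join horizontal neighbours by trunks of rate $R/2$. Join vertical neighbours in the same way, but only in columns where $|i|$ is a perfect square. These columns have zero density. The trunks form a subdivided square grid, so any two access nodes are joined by two routes with no trunk in common, which together carry rate $R$. With $h$ taken from Lemma 2 at rate $R/2$,

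$$
\rho_{\mathcal N}\le\frac{b\,\kappa(R/2)+2h}{2br'}.
$$

Taking $b=r^{2/3}$ gives $\limsup2r\rho_{\min}\le\kappa(R/2)$.

*Converse for large $r$.* Suppose that networks serve the plane with $r\rho_{\mathcal N}\le c$ along a sequence $r\to\infty$. Fix $M>2$, put $\sigma=r^{1/4}$, and define

$$
g(u)=\begin{cases}1,&|u|\le Mr,\\ \sigma^2,&Mr<|u|\le Mr+\sigma,\\ e^{-\alpha(|u|-Mr)/2},&|u|>Mr+\sigma.\end{cases}
$$

Then $\int g=(1+o(1))\pi M^2r^2$. By Eq. (S9), we can choose the origin so that

$$
W=\sum_{y\in P}g(y)\le(c+o(1))\,\pi M^2r.
$$

Call the nodes in the three regions *inner*, *ring* and *outer* nodes. There are at most $W$ inner nodes and $O(r^{1/2})$ ring nodes. The links from inner to outer nodes have total capacity at most $Ke^{-\alpha\sigma/2}W^2=o(1)$.

Delete the outer nodes, and join the ring nodes in angular order by trunks of rate $R$. There are $O(r^{1/2})$ of these trunks, and their total length is at most $2\pi Mr+O(r^{3/4})$. The resulting finite network has at most $(c\pi M^2+2\pi M\kappa(R)+o(1))\,r$ nodes.

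Consider a cut of this network separating two inner access nodes. If it splits the ring nodes, it cuts a trunk and has capacity at least $R$. Otherwise, one side contains no ring node. The inner nodes on that side define a cut of the original network between the same two access nodes, and only $o(1)$ of its capacity was deleted. Hence any two inner access nodes retain flooding capacity $R-o(1)$.

Fix a finite $\varepsilon$-dense subset of the disc of radius $M-2$. For each of its points $x$, choose an access node within distance $r$ of $rx$. These are inner nodes. Along a subsequence, their positions divided by $r$ converge. Let $U$ be the set of limits, and keep one node for each limit. Theorem 2, with $t=r$, gives

$$
\kappa(R/2)\,\mathrm{St}(U)\le c\pi M^2+2\pi M\kappa(R).
$$

The $(1+\varepsilon)$-neighbourhood of $U$ covers the disc of radius $M-2$. By Eq. (S8),

$$
\pi(M-2)^2\le2(1+\varepsilon)\,\mathrm{St}(U)+\pi(1+\varepsilon)^2.
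$$

Combining the two inequalities and letting $M\to\infty$ and $\varepsilon\to0$ gives $2c\ge\kappa(R/2)$.

*Construction for fixed $r$.* At each point of a square lattice of spacing $r$, put a cluster of $m=\lceil\sqrt{R/\mathcal C(2r)}\rceil$ nodes. Make the clusters so small that internal links have capacity at least $R$, and links between neighbouring clusters are shorter than $2r$. Include all these links. Neighbouring clusters then share capacity at least $m^2\mathcal C(2r)\ge R$. Every node is an access node, and the density is $m/r^2=O(\sqrt R)$.

*Converse for fixed $r$.* Apply Eq. (S9) with $g(u)=e^{-\alpha|u|/2}$, choosing the origin so that $W=\sum_yg(y)\le K\rho_{\mathcal N}$. For each $t\in[r,r+1]$, the nodes with $|x|\le t$ define a cut between two access nodes, so its capacity is at least $R$.

A link $xy$ belongs to this cut for a set of $t$ of measure at most $|x-y|$, and only if one endpoint has $|x|\le r+1$. For such a link,

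$$
|x-y|\,\mathcal C(|x-y|)\le Ke^{-\alpha|x-y|/2}\le Ke^{\alpha(r+1)}g(x)g(y).
$$

Averaging over $t$ gives $R\le Ke^{\alpha(r+1)}\rho_{\mathcal N}^2$, where $K$ depends only on $\alpha$. ∎

### C. Bounded Degree

**Theorem 4.** *For all $R,r,k$, we have $\rho_{\min}^{(k)}(R,r)\ge R/(2k\ell r)$. Let $k\ge4$ be even, and let $R=mk$ for an integer $m\ge k/2$. Then the ratio of the two sides tends to one as $r\to\infty$, and for fixed $r$ it is bounded uniformly in $m$.*

**Proof.** With $\eta=e^{-\alpha x}$, we have $x\,\mathcal C(x)=\ln\eta\,\ln(1-\eta)/(\alpha\ln2)$. This is symmetric about $\eta=1/2$, and its derivative has the sign of $(1-\eta)\ln(1-\eta)-\eta\ln\eta$. The latter is concave on $[0,1/2]$ and vanishes at both ends. The maximum is therefore at $\eta=1/2$, so $x\,\mathcal C(x)\le\ell$.

*Converse.* Assume that $\rho_{\mathcal N}$ is finite, and let $Q$ be the closed disc of radius $t$ about the origin. Let $U$ consist of the access nodes in $Q$ and one point $a_0\in\partial Q$.

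Merge the nodes outside $Q$ into a sink. Since there are access nodes outside $Q$, the max-flow min-cut theorem gives a flow of value $R$ from each access node in $Q$ to the sink. Stop its paths at $\partial Q$, and continue them along $\partial Q$ to $a_0$.

Apply Lemma 3 with $H=\partial Q$. For $\mu$, take the sum over links with an endpoint in $Q$ of length measure weighted by capacity. Links longer than $\sqrt t$ contribute $o(1)$ to its mass. The others have both endpoints within radius $t+\sqrt t$, so there are at most $\frac k2(\rho_{\mathcal N}+o(1))\pi t^2$ of them. Each contributes at most $\ell$. Hence

$$
\mathrm{St}(U)\le2\pi t+\frac{k\ell}R\,(\rho_{\mathcal N}+o(1))\,\pi t^2.
$$

Eq. (S8) gives $\pi(t-r)^2\le2r\,\mathrm{St}(U)+\pi r^2$. Letting $t\to\infty$ proves the bound.

*Construction.* We build a trunk of rate $R/2=mk/2$ and length $L$ within the degree bound. Place at most $L/\ell+2$ small groups of $m$ nodes along the segment, so that all distances between consecutive groups are below $\ell$. Join consecutive groups by a $(k/2)$-regular bipartite graph, which exists because $m\ge k/2$. Sending one bit along each link gives a flow of value $mk/2$.

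Put the first and last groups very close to the ends of the segment. Join each end to its group by a path that starts at the end and visits all $m$ nodes, using links short enough to have capacity $R/2$. These nodes have degree at most $k/2+2\le k$, and each end of the trunk gains one link.

Use these trunks in the grid from Theorem 3. Each access node has degree at most four, and

$$
\rho_{\mathcal N}\le\frac{m(b/\ell+2)+1}{2br'}\le\frac{R}{2k\ell r}\cdot\frac r{r'}\Big(1+\frac{3\ell}b\Big).
$$

Taking $b=r^{2/3}$ gives the limit as $r\to\infty$. Taking $b=r$ gives the uniform bound at fixed $r$. ∎
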